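\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathbf{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Degenerate Saddles Can Have Fractal Stable Sets\\ at Every Small Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a quartic polynomial whose only saddle attracts cyclic coordinate descent from a nowhere dense set of positive measure, at every step size below $1/L$. Other quartics have a saddle that is avoided almost surely, but whose stable set has nearly full Hausdorff dimension. Gradient descent exhibits both phenomena on {\L}ojasiewicz functions of any finite smoothness. The proofs embed chaotic flows in the slow manifold of the saddle.
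\end{abstract}

\section{Introduction}

Short-step descent methods avoid strict saddles for a geometric reason. Lee, Simchowitz, Jordan and Recht \cite{lee16} showed that the initial points from which gradient descent converges to such a saddle lie on countably many hypersurfaces, so a random initial point misses them. They predicted the same for coordinate descent, and this was confirmed in \cite{lee19}. Their paper ends by pointing to quartic polynomials, whose saddles need not be strict, and by asking what chaotic dynamics on a slow manifold might say about algorithms near such points.

A non-strict saddle can attract an open set, as the function $x^3$ shows. One might still hope that the theorem of \cite{lee16} extends to a dichotomy: \emph{an isolated saddle of a reasonable function either attracts an open set, or attracts only countably many hypersurfaces}. The dynamics appear to leave no room for anything else, since the objective decreases at every step and every orbit converges. We show that this dichotomy fails in two ways.

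More precisely, let $f:\R^d\to\R$. We consider gradient descent, $x_{k+1}=x_k-\alpha\nabla f(x_k)$, and cyclic coordinate descent, one iteration of which performs the updates
\begin{equation}\label{eq:cd}
x\leftarrow x-\alpha\,\partial_l f(x)\,e_l,\qquad l=1,\dots,d,
\end{equation}
in this order. With $L$ a Lipschitz constant for the gradient on a sublevel set, our main example is the following.
\begin{quote}
There is a quartic polynomial whose only critical points are two global minimizers and one saddle, such that for every $\alpha\in(0,1/L)$, randomly initialized coordinate descent converges to the saddle with positive probability. Yet every initial point has arbitrarily small perturbations that converge to a global minimizer.
\end{quote}
In a second family of examples the saddle is avoided almost surely, but its stable set has Hausdorff dimension larger than $d-\epsilon$. The conclusion of \cite{lee16} is then true and cannot be proved by covering the stable set with stable manifolds. Both examples rest on a universality property: up to a small perturbation, any polynomial flow on a sphere can govern the direction from which coordinate descent approaches the minimizer of a \emph{convex} quartic.

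\subsection{Related work}

Avoidance of strict saddles has been extended to non-isolated saddles \cite{pp17}, to other first-order methods \cite{lee19}, and to line searches and variable steps \cite{mb25,mb26}. Du et al.\ \cite{du17} showed that escape can take exponential time. The closest work on non-strict saddles is that of Achour, Hryniewicz and Westdickenberg \cite{ahw25}. They blow up the saddle and apply a center-stable manifold theorem to prove that gradient flow avoids a class of degenerate saddles. We use a similar blow-up. In their setting the flow induced on the sphere of directions is again a gradient flow, and our starting point is that for coordinate descent it need not be.

How irregular can a convergent descent trajectory be? For analytic gradient flows, secants converge; this is Thom's gradient conjecture, proved in \cite{kmp00}. Recent preprints establish the stronger property of non-oscillation \cite{nonosc1,nonosc2}. Without analyticity, Daniilidis, Haddou and Ley \cite{dhl} obtain spiraling gradient curves of a convex {\L}ojasiewicz function by rotating its level sets, a device that we borrow in Section~\ref{sec:further}. Powell \cite{powell} and Bolte and Pauwels \cite{bp22} give non-analytic functions on which exact coordinate minimization fails to converge.

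Fractal basins have been found for gradient descent with \emph{large} steps. Liang and Mont\'ufar \cite{lm25} study them in matrix factorization, and Ly and Gong \cite{lg25} report riddled basins in neural network training. There the iteration map has a chaotic invariant set. This is impossible in our setting, where the only recurrent points are three fixed points.

Several ingredients come from dynamical systems. Alexander, Yorke, You and Kan \cite{ayyk} discovered that a basin can be riddled with holes when a transverse direction contracts on average but expands along a periodic orbit. Realizing prescribed flows inside a given class of systems is the theme of \cite{polacik,tao}. Our shadowing argument adapts the wave operator method in \cite{nelson}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:intuition} explains the mechanism informally. Section~\ref{sec:main} states the main theorem, deduces it from four propositions, and proves those in turn. It ends with the universality theorem and the examples for gradient descent. Section~\ref{sec:conclusion} lists what remains open.

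\section{Preliminaries}\label{sec:prelim}

Our objectives are $C^2$ and coercive. We initialize in the bounded open set $\Omega=\{f<1\}$, and let $L$ be the maximum of $\|\nabla^2f\|$ on the convex hull of $\overline\Omega$. The step size always satisfies $0<\alpha<1/L$. We write $g$ for one iteration of either method, $x^+=g(x)$, and $x_k=g^k(x_0)$.

Each gradient step or single coordinate step has the form $x-\alpha v$ with $\ip{\nabla f(x)}{v}=|v|^2$. By Taylor's theorem the step cannot leave $\Omega$, and it lowers $f$ by at least $\alpha|v|^2/2$. Its Jacobian is invertible because $\alpha L<1$. Hence $g:\Omega\to\Omega$ is a local diffeomorphism, and $x_{k+1}-x_k$ and $\nabla f(x_k)$ tend to zero. If there are finitely many critical points, every orbit converges to one of them.

\begin{definition}[Double well]
A coercive function is a double well if it has exactly three critical points: two global minimizers, and a saddle at the origin with $f(0)=0$. Its stable set is $W^s=\{x_0\in\Omega:\lim_k x_k=0\}$.
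\end{definition}

For a double well, $W^s=\{x_0\in\Omega: f(x_k)\ge0\text{ for all }k\}$, which is closed in $\Omega$. All other points of $\Omega$ converge to a global minimizer.

We regard $\C^n$ as the Euclidean space $\R^{2n}$. Its unit sphere is $S$, and $\nabla_S$ is the gradient along $S$. The codimension of a set is the ambient dimension minus its Hausdorff dimension $\dim_H$. A $C^1$ submersion is locally a coordinate projection. Therefore preimages of null, dense, or nowhere dense sets under it have the same property. If it is onto, taking preimages also preserves positivity of measure and does not increase codimension.

\section{Intuition}\label{sec:intuition}

Decompose $x\in\R^3$ into
\begin{equation}\label{eq:block}
\sigma=x_1+x_2+x_3,\qquad u=\frac{x_1-x_2}{\sqrt2}+i\,\frac{x_1+x_2-2x_3}{\sqrt6},
\end{equation}
and consider the convex quartic $\frac\beta2\sigma^2+\frac14|u|^4$. Gradient descent moves $u$ along a straight line. Coordinate descent cannot move along the valley $\sigma=0$ without stepping out of it, and the restoring force acts differently on the three coordinates. We will see that the net effect is
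\[
u^+\approx u-\text{const}\cdot(1-i\kappa)|u|^2u,\qquad \kappa=\frac{\alpha\beta}{\sqrt3\,(2-\alpha\beta)}.
\]
So $u$ follows a logarithmic spiral. A smaller step size makes the spiral turn more slowly, but it still turns infinitely often.

Now take $n$ such blocks, so that $u\in\C^n$. In the time $s=\log(1/|u|)$, the direction $\theta=u/|u|$ obeys $\dot\theta=i\kappa\theta$. A quartic penalty can hold $\theta$ near a submanifold $M\subset S$, and then only the component of $i\theta$ tangent to $M$ moves it. By choosing $M$, we can make this component any polynomial vector field. The step size mainly sets the speed at which that field is followed.

Finally add a variable $y$, with terms $\frac12a(u)y^2-\frac14y^4$ for a positive quartic form $a$. The origin becomes a saddle, and an orbit escapes once $\eta=y/|u|^2$ is large. While $\eta$ is small, it grows or decays at a rate that depends on $\theta$. Convergence to the saddle is therefore decided by time averages along a flow of our choice. For a chaotic flow, the average can be negative on a set of positive measure and positive on a dense set.

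\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider cyclic coordinate descent \eqref{eq:cd}.
\begin{enumerate}
\item[(a)] There is a double well, which is a polynomial of degree four, such that for every $\alpha\in(0,1/L)$ the set $W^s$ is nowhere dense and has positive Lebesgue measure.
\item[(b)] For every $\epsilon>0$ there is a double well on some $\R^d$, which is a polynomial of degree four, such that for every $\alpha\in(0,1/L)$ the set $W^s$ has measure zero and $\dim_HW^s>d-\epsilon$.
\end{enumerate}
In both cases the Hessian is positive definite at the two minimizers.
\end{theorem}

\begin{remark}
In (a), the boundaries of the basins of the minimizers have positive total volume. For comparison with (b), the stable set of a strict saddle has dimension at most $d-1$. In both parts one polynomial serves for all step sizes.
\end{remark}

The first ingredient is a pair of flows. Let $\Sigma$ be a Euclidean unit sphere and $B$ a function on it. For a vector field $X$ on $\Sigma$ with flow $\varphi^t$, put
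\[
\Sigma^+(X)=\Big\{\xi:\liminf_{T\to\infty}\frac1T\int_0^TB(\varphi^t\xi)\,dt\ge1\Big\},\quad
\Sigma^-(X)=\Big\{\xi:\limsup_{T\to\infty}\frac1T\int_0^TB(\varphi^t\xi)\,dt\le-1\Big\}.
\]

\begin{proposition}\label{prop:flows}
For each of the following properties there are a sphere $\Sigma$, a polynomial $B$ and a polynomial tangent field $X$ such that the property holds for all $X'$ in a $C^2$ neighborhood of $X$.
\begin{enumerate}
\item[(a)] $\Sigma^+(X')$ is dense and $\Sigma^-(X')$ has positive measure.
\item[(b)] $\Sigma^+(X')$ has full measure and $\Sigma^-(X')$ has codimension less than a given $\epsilon>0$.
\end{enumerate}
\end{proposition}

The second ingredient obtains $X$ from the rotation $\theta\mapsto i\theta$.

\begin{proposition}\label{prop:embed}
Let $X$ be a polynomial tangent field and $B$ a polynomial on $\Sigma$. There are an embedding $\iota:\Sigma\to S\subset\C^n$ whose image $M$ is disjoint from $-M$, real quartic forms $P\ge0$ and $b$ on $\C^n$, and a constant $\omega_0>0$ such that:
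\begin{enumerate}
\item[(i)] $P|_S$ vanishes exactly on $\pm M$, where its Hessian is positive definite in the normal directions;
\item[(ii)] at each $\theta\in M$, the orthogonal projection of $i\theta$ to $T_\theta M$ is $\omega_0\,\iota_*X$;
\item[(iii)] $b\circ\iota=B$.
\end{enumerate}
\end{proposition}

We can now write down the polynomial. Take $X,B$ from the relevant part of Proposition~\ref{prop:flows}. Let $U=\{\theta\in S:P(\theta)<p_*\}$, with $p_*>0$ so small that $P|_S$ has no critical points in $\overline U$ other than $\pm M$. After adding a multiple of $P$ to $b$, we may assume $b\ge1$ on $S\setminus U$. For an integer $m$, with $q=2m$, and for small $\delta>0$, define on $S$
\begin{equation}\label{eq:ha}
h=\frac1{q+2}+\delta P,\qquad a=m\big(1+(q+2)\delta P\big)-\delta b .
\end{equation}
For Theorem~\ref{thm:main} we take $m=2$ and $q=4$; we keep the letters because other values are needed in Section~\ref{sec:further}. Extend \eqref{eq:ha} to the forms
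\[
h(u)=\tfrac16|u|^6+\delta|u|^2P(u),\qquad a(u)=2|u|^4+12\delta P(u)-\delta b(u).
\]
With tensor products taken over $\R$, we have $h(u)=Q(u\otimes u\otimes u)$ and $a(u)=R(u\otimes u)$ for quadratic forms $Q,R$ within $O(\delta)$ of $\frac16|\cdot|^2$ and $2|\cdot|^2$. For small $\delta$ they are positive definite.

The variables, in order, are $n$ blocks in $\R^3$, a scalar $y$, a matrix $v\in\R^{2n}\otimes\R^{2n}$ and a scalar $w$. The blocks define $\sigma\in\R^n$ and $u\in\C^n$ by \eqref{eq:block}. For $0<\beta\le1$, let
\begin{equation}\label{eq:f}
f=\tfrac\beta2|\sigma|^2+\tfrac12|v-u\otimes u|^2+Q(u\otimes v)+\tfrac12R(v)y^2+w^2|u|^2+\tfrac12w^2-wy^2+\tfrac14y^4+w^4 .
\end{equation}
The variables $v$ and $w$ serve to make $f$ a coercive quartic.

The third ingredient is a normal form. Give variables $u,y,z$ the weights $1,m,q+\frac12$. Let $\cO_r$ denote any analytic germ all of whose Taylor monomials have weight at least $r$.

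\begin{proposition}\label{prop:normal}
The polynomial \eqref{eq:f} is a double well with nondegenerate minimizers and $L\ge1$. For $0<\alpha<1/L$, put
\[
\kappa=\frac{\alpha\beta}{\sqrt3\,(2-\alpha\beta)}\in(0,\beta),\qquad
\chi=\frac{1+\kappa^2}{1+\sqrt3\,\kappa},\qquad \Gamma=(1-i\kappa)\nabla h .
\]
There are analytic coordinates $(u,y,z)$ centered at the origin, and a matrix $\Lambda$ with $\|\Lambda\|<1$, such that coordinate descent reads
\begin{equation}\label{eq:normal}
u^+=u-\tfrac\alpha\chi\Gamma(u)+\cO_{q+3/2},\quad
y^+=y\big(1-\alpha(a(u)-y^2)+\cO_{q+1/2}\big),\quad
z^+=\Lambda z+\cO_{q+1}.
\end{equation}
\end{proposition}

Next we blow up the origin by setting
\[
u=e^{-s}\theta,\qquad y=e^{-ms}\eta,\qquad z=e^{-(q+1/2)s}\zeta,\qquad p=(\theta,\eta)\in S\times\R .
\]
Let $\err$ denote any function of $(s,p,\zeta)$ which, along with its first derivatives, is $O(e^{-s/2})$ for bounded $(\eta,\zeta)$. A germ $\cO_r$ becomes $e^{-rs}$ times an analytic function of $(e^{-s/2},\theta,\eta,\zeta)$. The first equation of \eqref{eq:normal} thus gives $e^su^+=\theta-\frac\alpha\chi e^{-qs}(\Gamma(\theta)+\err)$. Taking its norm and direction, and rescaling the other two equations, we obtain
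\begin{equation}\label{eq:scaled}
s^+=s+\tfrac\alpha\chi e^{-qs}\big(\rho(\theta)+\err\big),\quad
p^+=p+\tfrac\alpha\chi e^{-qs}\big(\rho(\theta)Y(p)+\err\big),\quad
\zeta^+=\Lambda\zeta+\err .
\end{equation}
Here $\rho=\ip{\Gamma(\theta)}{\theta}$, and $Y$ is the vector field
\begin{equation}\label{eq:model}
\dot\theta=V(\theta),\qquad \dot\eta=\gamma(\theta)\,\eta+\frac{\chi}{\rho(\theta)}\,\eta^3,
\end{equation}
with $V=\theta-\Gamma(\theta)/\rho$ and $\gamma=m-\chi a/\rho$. These objects depend smoothly on $\kappa$. The field $V$ is odd, the functions $\rho,\gamma$ are even, and
\begin{equation}\label{eq:props}
\begin{gathered}
\chi=1,\quad\rho=1+(q+2)\delta P,\quad V=-\delta\nabla_SP/\rho,\quad\gamma=\delta b/\rho\qquad\text{when }\kappa=0;\\
V=i\kappa\theta\ \text{ on }\pm M\qquad\text{for all }\kappa .
\end{gathered}
\end{equation}

The last ingredient says that \eqref{eq:scaled} follows the flow of $Y$ for all time, even if that flow is chaotic. The reason is that the errors decay faster than the flow can amplify them.

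\begin{proposition}\label{prop:shadow}
For every $q\ge2$ there is $\lambda>0$ with the following property. Let $\cN$ be $S$ or $S\times\R$, and let $Y$ be a smooth field on $\cN$, bounded in $C^2$, with flow $\Phi^t$. Suppose $\|Y\|_{C^1}\le\lambda$ and $\|\rho-1\|_{C^1}\le\lambda$. Let $G$ be a map of the form \eqref{eq:scaled}, with $\|\Lambda\|<1$, with $p,p^+\in\cN$, and with errors uniform in $p$. For large $s_*$, the set
\[
\cD=(s_*,\infty)\times\cN\times\{|\zeta|<1\}
\]
is forward invariant, $s_k\to\infty$ on it, and there is a $C^1$ map $\pi:\cD\to\cN$ such that
\[
\big|p_k-\Phi^{s_k-s_0}\big(\pi(s_0,p_0,\zeta_0)\big)\big|\le Ce^{-s_k/2}\qquad\text{for all }k\ge0 .
\]
For each $(s,\zeta)$, the map $\pi(s,\cdot,\zeta)$ is a local diffeomorphism of $\cN$ onto $\cN$.
\end{proposition}

We also use the following classical result on slow manifolds.

\begin{theorem}[Fenichel \cite{fenichel}; see also \cite{jones}]\label{thm:fenichel}
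Let $V_\kappa$ be a smooth family of vector fields. Let $M$ be a compact submanifold without boundary consisting of zeros of $V_0$, at each of which $DV_0$ has $\operatorname{codim}M$ eigenvalues with negative real part. Fix a finite $j$. For small $\kappa$ there are embeddings of $M$, jointly $C^j$ in $\kappa$ and the point and equal to the inclusion at $\kappa=0$, whose images $M_\kappa$ are invariant under $V_\kappa$. There are also a neighborhood $U'$ of $M$, independent of $\kappa$, and $C^1$ submersions $\Pi_\kappa$ of $U'$ onto $M_\kappa$, such that the forward orbit of each $\theta\in U'$ is exponentially asymptotic to that of $\Pi_\kappa(\theta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\eta_*\in(0,1)$, choose a smooth function $\eta\mapsto\bar\eta\in[-3\eta_*,3\eta_*]$ that is $1$-Lipschitz, equals $\eta$ for $|\eta|\le2\eta_*$, and is locally constant for large $|\eta|$. The \emph{truncated} system is obtained by replacing $\eta$ with $\bar\eta$ in $Y$ and in the error terms of \eqref{eq:scaled}.

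The quantities $V,\gamma,\rho-1,\chi-1$ are $O(\delta+\kappa)$ in $C^1$, and the truncated cubic term is $O(\eta_*^2)$ in $C^1$. We fix $\eta_*$, then $\delta$, then the upper bound $\beta$ on $\kappa$, so small that Proposition~\ref{prop:shadow} applies to the truncated system and
\begin{equation}\label{eq:small}
\rho\ge\tfrac12,\qquad\chi/\rho\ge\tfrac12,\qquad|\gamma|\le\eta_*^2/4,\qquad 0<a\le m+1\qquad\text{on }S.
\end{equation}
Step 1 decreases $\beta$ once more. After that $f$ is fixed, $\alpha\in(0,1/L)$ is arbitrary, and constants may depend on $\alpha$.

\medskip\noindent\emph{Step 1: the flow of directions.}
Let $\Theta^+$ be the set of $\theta\in S$ along whose $V$-orbit the time average of $\gamma$ has positive lower limit. Let $\Theta^-$ be the set where it has negative upper limit. We claim that for small $\kappa>0$ these sets have, in $S$, the properties that Proposition~\ref{prop:flows} gives for $\Sigma^\pm$.

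By \eqref{eq:props}, at $\kappa=0$ the derivative of $V$ on $M$ is $-\delta$ times the Hessian of $P|_S$, so Theorem~\ref{thm:fenichel} applies. Let $\iota_\kappa:\Sigma\to M_\kappa$ be the resulting embeddings, with $\iota_0=\iota$. Define $Z_\kappa$ on $\Sigma$ by $D\iota_\kappa\,Z_\kappa=V\circ\iota_\kappa$. Then $Z_0=0$, and differentiation at $\kappa=0$ gives
\[
D\iota\;\partial_\kappa Z=DV\,\partial_\kappa\iota+i\,\iota .
\]
The first term on the right is normal to $M$, since $DV$ is symmetric with kernel $TM$. By Proposition~\ref{prop:embed}(ii), $\partial_\kappa Z=\omega_0X$. Taking the embeddings smooth enough, we get
\begin{equation}\label{eq:Xk}
X_\kappa:=Z_\kappa/(\omega_0\kappa)\to X\quad\text{as }\kappa\to0,\text{ in any prescribed }C^j\text{ norm}.
\end{equation}
Also $\gamma\circ\iota_\kappa\to\delta B$ uniformly. For small $\kappa$ it follows that
\[
\Pi_\kappa^{-1}\big(\iota_\kappa(\Sigma^\pm(X_\kappa))\big)\subset\Theta^\pm ,
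\]
and by symmetry the same holds near $-M$. This proves the claim for $\Theta^-$, and for $\Theta^+$ within $\pm U'$.

At $\kappa=0$ every orbit starting in $\overline U$ enters $\pm U'$, and $\gamma>0$ on $S\setminus U$. By compactness both facts persist for small $\kappa$. So an orbit that never enters $\pm U'$ stays in $S\setminus U$ and lies in $\Theta^+$. Since $\Theta^+$ is invariant under the flow, it is dense in $S$ in case (a) and has full measure in case (b).

\medskip\noindent\emph{Step 2: trapped orbits of the flow.}
For $0<c\le2\eta_*$, let $\cA(c)$ be the closed set of points whose forward orbit under \eqref{eq:model} satisfies $|\eta|\le c$. Truncation does not affect this set. With $I(t)=\int_0^t\gamma(\theta(t'))\,dt'$, solutions with $\eta(0)\ne0$ satisfy
\[
\eta(t)^{-2}=e^{-2I(t)}\Big(\eta(0)^{-2}-2\int_0^t\frac{\chi}{\rho(\theta(t'))}\,e^{2I(t')}\,dt'\Big).
\]
Hence $\cA(c)$ is disjoint from $\Theta^+\times(\R\setminus\{0\})$. If $\theta\in\Theta^-$, then $I$ is bounded above and the integral converges, so $\{\theta\}\times[0,1/j]\subset\cA(c)$ for some integer $j$. Splitting $\Theta^-$ according to $j$, we conclude that $\cA(c)$ is nowhere dense and of positive measure in case (a), and is null and of codimension less than $\epsilon$ in case (b).

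\medskip\noindent\emph{Step 3: where convergent iterates must go.}
We show that there is a null, nowhere dense set $\cE$ such that every orbit converging to the origin either meets $\cE$, or eventually stays in $\cD\cap\{|\eta|\le\eta_*\}$.

Put $r=(|u|^q+y^2)^{1/q}$, and consider the region $\mathcal H=\{|z|\le r^{q+1/2}\}$ near the origin. On $\mathcal H$, \eqref{eq:normal} gives $r^+=r(1+O(r^q))$ and $|z^+|\le\|\Lambda\|r^{q+1/2}+O(r^{q+1})$. So orbits remain in $\mathcal H$ while they are near the origin. Outside $\mathcal H$ it gives $|z^+|\le\|\Lambda\||z|+o(|z|)$. A convergent orbit that eventually stays outside $\mathcal H$ is therefore $O(\mu^k)$, for a fixed $\mu<1$.

Choose $\epsilon'>0$ with $1-\epsilon'>\max(\mu,\|\Lambda\|+\epsilon')$. In the norm $\max(|(u,y)|,|z|)$, take a ball on which $Dg$ is within $\epsilon'$ of $Dg(0)=\operatorname{diag}(I,\Lambda)$. Let $\cE$ be the set of points whose orbits stay in this ball and are $O(\mu^k)$. If the difference of two such orbits satisfies $|\Delta z|\le|\Delta(u,y)|$, this inequality persists, and $|\Delta(u,y)|$ is multiplied by at least $1-\epsilon'>\mu$ at each step. The two orbits must then coincide. Thus $\cE$ lies in a Lipschitz graph over $z$, and it is null and nowhere dense.

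Now consider a convergent orbit that avoids $\cE$. At late times it lies in $\mathcal H\setminus\{0\}$. Let $C_1=2(m+1)$, and suppose that $y^2>C_1|u|^q$ at a late time. Then $a(u)<y^2/2$, so \eqref{eq:normal} gives $|y^+|>|y|$. If $|u|^q\ge y^2/(2C_1)$, then $r=O(|u|)$, and $\rho\ge\frac12$ gives $|u^+|<|u|$. Otherwise we use $|u^+|\le|u|+o(|y|^{1/m})$. In both cases $C_1|u^+|^q<y^2$. The supposed inequality thus persists and $|y|$ increases forever, contradicting convergence.

So at late times $u\ne0$ and $\eta^2\le C_1$. Then $\zeta$ is bounded because the orbit is in $\mathcal H$, and \eqref{eq:scaled} gives $\zeta_k\to0$. If $|\eta|\ge\eta_*$ at a late time, \eqref{eq:scaled} and \eqref{eq:small} give $|\eta^+|-|\eta|\ge\frac18\eta_*^3(s^+-s)>0$. This persists as well, and it contradicts the boundedness of $\eta$ because $s_k\to\infty$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\pi$ be given by Proposition~\ref{prop:shadow} for the truncated system, with $s_*$ large. It is a submersion onto $S\times\R$. If $\pi(x)\in\cA(\eta_*/2)$, the truncated orbit of $x$ has $|\eta_k|\le\eta_*$ for all $k$. It is then a true orbit, and it converges to the origin. Conversely, a true orbit that stays in $\cD\cap\{|\eta|\le\eta_*\}$ is a truncated orbit. Since the increments $s_{k+1}-s_k$ are small, it satisfies $\pi(x)\in\cA(2\eta_*)$. With Step 3, this gives
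\[
\pi^{-1}\big(\cA(\eta_*/2)\big)\ \subset\ W^s\ \subset\ \bigcup_{k\ge0}g^{-k}\Big(\cE\cup\pi^{-1}\big(\cA(2\eta_*)\big)\Big).
\]
In case (a), the left side has positive measure and the right side is a countable union of nowhere dense sets. As $W^s$ is closed in $\Omega$, it is nowhere dense by Baire's theorem. In case (b), the left side has codimension less than $\epsilon$ and the right side is null.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flows}}

It suffices to find a smooth $X$. Indeed, polynomial tangent fields are $C^2$ dense: approximate by a polynomial map $F$ and take $F(\xi)-\ip{F(\xi)}{\xi}\xi$. We use two standard facts.
\begin{itemize}
\item A transitive hyperbolic attractor of a flow persists, together with any given periodic orbit in it, under $C^1$-small perturbations, and it continues to attract a fixed trapping neighborhood. The stable manifold of each of its periodic orbits is dense in its basin \cite{fh19}.
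\item Smale's horseshoe map sends a closed disc into its interior, and every orbit tends to an attracting fixed point or to the horseshoe. This persists under $C^2$-small perturbations. The stable set of the horseshoe has dimension $1+d^u$, where $d^u$ is the dimension of the horseshoe along its unstable curves, and $d^u$ varies continuously with the map \cite{pt93}.
\end{itemize}

\emph{Part (a).} Perturb a hyperbolic automorphism of the two-torus so that its Jacobian determinant exceeds $1$ at a fixed point. Its suspension is a transitive Anosov flow on a closed three-manifold $K$, with a periodic orbit that expands volume. Embed $K$ in $\Sigma=S^7$. Lift the flow to the normal bundle by a metric connection, add a weak radial contraction, and extend from a tubular neighborhood to a field $X$ on $\Sigma$. Then $K$ is a transitive hyperbolic attractor, with an open trapping neighborhood $\mathcal T$. If the contraction is weak enough, the mean $c$ of $\dv X$ over the periodic orbit is positive.

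Let $B$ be a polynomial within $\frac14$ of a continuous function that equals $(4/c)\dv X-2$ near $K$ and equals $2$ outside $\mathcal T$. For $X'$ close to $X$, the set $\Sigma^+(X')$ contains the stable manifold of the continued periodic orbit, and every orbit that never enters $\mathcal T$. So it is dense. On the other hand, the flow $\varphi^t$ of $X'$ satisfies
\[
\int_\Sigma\exp\Big(\int_0^T\dv X'(\varphi^t\xi)\,dt\Big)\,d\xi=\operatorname{vol}\Sigma\qquad\text{for all }T.
\]
Markov's inequality and the Borel--Cantelli lemma, applied at integer $T$, show that the time average of $\dv X'$ has nonpositive upper limit almost everywhere. Hence almost every point of $\mathcal T$ lies in $\Sigma^-(X')$.

\emph{Part (b).} Take an orientation-preserving horseshoe map that is affine on its two strips, with expansion factor $c$ slightly larger than $2$. Then $d^u=\log2/\log c\in(1-\epsilon,1)$. The map is isotopic to the inclusion of the disc, so it is the first-return map to a transversal disc of a smooth field $X$ on $\Sigma=S^3$. Let $K$ be the suspended horseshoe. Let $\mathcal T$ be a neighborhood of $K$ whose closure misses the attracting cycle and consists of points that flow into the interior of the disc. Choose a polynomial $B$ with $B<-1$ on $K$ and $B>1$ outside $\mathcal T$.

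For $X'$ close to $X$, an orbit that never meets $\mathcal T$, or that tends to the attracting cycle, lies in $\Sigma^+(X')$. The remaining orbits tend to the continuation of $K$ and lie in $\Sigma^-(X')$. They fill a set of dimension $2+d^u\in(3-\epsilon,3)$, which in particular is null. \qed

\subsection{Proof of Proposition~\ref{prop:embed}}

Let $\ell\ge\max(1,\deg X,\deg B)$, and consider the Veronese embedding
\[
\nu(\xi)=(\ell+1)^{-1/2}\big(1,\xi,\xi^{\otimes2},\dots,\xi^{\otimes\ell}\big)\in\R^n .
\]
On $\Sigma$ we have $|\nu|=1$ and $|d\nu|^2=\frac\ell2|d\xi|^2$. Every polynomial of degree at most $\ell$ is a linear function of $\nu$. Write $X_j=\ip{c_j}{\nu}$ and $\xi_j=\ip{c'_j}{\nu}$, and define the antisymmetric matrix $A=\sum_j(c'_jc_j^{T}-c_jc_j'^{\,T})$. Since $\ip{X}{\xi}=0$ on $\Sigma$,
\[
\ip{A\nu}{d\nu}=\ip{X}{d\xi}-\ip{\xi}{dX}=2\ip{X}{d\xi}.
\]
For small $\epsilon_0>0$ the Hermitian matrix $I-i\epsilon_0A$ is positive definite. Its positive square root $E$ satisfies, for real vectors $t,t'$,
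\[
\ip{Et}{Et'}=\ip{t}{t'},\qquad\ip{iEt}{Et'}=\epsilon_0\ip{At}{t'} .
\]
Thus $\iota=E\nu$ maps into $S$, and
\[
\ip{i\iota}{d\iota}=2\epsilon_0\ip{X}{d\xi}=\frac{4\epsilon_0}{\ell}\ip{\iota_*X}{d\iota}.
\]
This is (ii), with $\omega_0=4\epsilon_0/\ell$.

For $u\in\C^n$, let $Et$ be its orthogonal projection to $E\R^n$, and split $t=(t_0,\dots,t_\ell)$ by tensor degree. Put
\[
P(u)=|u|^2|u-Et|^2+\sum_{j=2}^\ell|t_0t_j-t_1\otimes t_{j-1}|^2+\sum_{j=1}^\ell\big(|t_j|^2-t_0^2\big)^2 .
\]
At a zero on $S$ we have $u=Et$ and $t_0^2=1/(\ell+1)$. Moreover $\xi=t_1/t_0$ is a unit vector and $t_j=t_0\xi^{\otimes j}$. So the zeros on $S$ are $\pm M$, distinguished by the sign of $t_0$.

At such a zero, the kernel of the Hessian of $P$ is the common kernel of the differentials of the expressions being squared. Since $t_0\neq0$, these linear equations determine $du$ from $(dt_0,dt_1)$ and impose a nontrivial condition on that pair. The kernel therefore has dimension at most $\dim\Sigma+1$, and so equals the tangent space of the cone over $\pm M$. This proves (i). For (iii), write $B=\ip{c}{\nu}$ and take $b=(\ell+1)^{3/2}t_0^3\ip{c}{t}$. \qed

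\subsection{Proof of Proposition~\ref{prop:normal}}

\emph{Critical points.} The last four terms of \eqref{eq:f} form a coercive function of $(y,w)$. The others are nonnegative, and on a sublevel set they bound $|\sigma|$, $|v-u\otimes u|$ and $|u||v|$. So $f$ is coercive. The derivative of $f$ along the scaling $(\sigma,u,v)\mapsto(e^t\sigma,e^tu,e^{2t}v)$ is
\[
\beta|\sigma|^2+2|v-u\otimes u|^2+6Q(u\otimes v)+2R(v)y^2+2w^2|u|^2,
\]
which vanishes only if $\sigma=u=v=0$. The remaining equations for a critical point are $y(y^2-2w)=0$ and $w-y^2+4w^3=0$. Their solutions are $(y,w)=(0,0)$ and $(\pm1,\frac12)$.

At the latter two, $f=-\frac1{16}$. The Hessian there is the direct sum of a positive definite form in $(\sigma,u,v)$ and $\left(\begin{smallmatrix}2&\mp2\\ \mp2&4\end{smallmatrix}\right)$. The origin is a saddle, because $\partial_w^2f(0)=1$ while $f=-\frac14y^4+y^8$ on the curve $\sigma=u=v=0$, $w=y^2$. In particular $L\ge1$, so $\alpha<1$.

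\emph{Partial derivatives.} Near the origin, the equation $\nabla_{(v,w)}f=0$ has an analytic solution
\[
(v,w)=\psi(u,y)=(u\otimes u+\cO_4,\ y^2+\cO_6).
\]
Put $z'=(v,w)-\psi(u,y)$ and $z=(\sigma,z')$, of weight $9/2$. The partial derivatives of \eqref{eq:f}, taken in the variables $(\sigma,u,y,v,w)$ and then expressed in $(u,y,z)$, are
\begin{equation}\label{eq:partials}
\begin{aligned}
\nabla_\sigma f&=\beta\sigma, & \nabla_uf&=\nabla h(u)+\cO_{11/2},\\
\nabla_{(v,w)}f&=z'+\cO_{11/2},\qquad & \partial_yf&=y\big(a(u)-y^2+\cO_{9/2}\big).
\end{aligned}
\end{equation}
To check this, note that $f=h(u)+\cO_8$ on $\{z=0\}$, where $\nabla_{(v,w)}f=0$. Hence $\nabla_uf=\nabla h+\cO_7$ there. In $\nabla_uf$ and $\nabla_{(v,w)}f$, every further monomial contains a factor of $z'$. It has weight at least $11/2$ unless it is linear, and the linear terms are read off from $\nabla^2f(0)$. The last formula follows from $\partial_yf=y(R(v)-2w+y^2)$.

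By \eqref{eq:partials}, a single coordinate step moves $(\sigma,u,v,w)$ by $\cO_{9/2}$ and $y$ by $\cO_6$. Since $\psi$ has no linear terms, it moves $\psi$ by $\cO_{11/2}$. So composing with a step preserves each class $\cO_r$. During one sweep we may therefore treat $\nabla h(u)$, $a(u)$ and $\psi$ as constant, within the errors of \eqref{eq:partials}. This gives the equation for $y^+$, and $z'^+=(1-\alpha)z'+\cO_{11/2}$.

\emph{The blocks.} Let $c=\alpha\beta$, let $\mathbf 1=(1,1,1)^T$, and let $J$ be the strictly lower triangular $3\times3$ matrix of ones. Identify the plane $\mathbf 1^\perp$ with $\C$ by \eqref{eq:block}. The increment $\Delta\in\R^3$ of the $j$th block over one sweep satisfies
\begin{equation}\label{eq:sweep}
(I+cJ)\Delta=-\alpha(\nabla h(u))_j-c\,\sigma_j\mathbf 1+\cO_{11/2}.
\end{equation}
Each of the three steps multiplies $\sigma_j$ by $1-c$, up to $\cO_5$. So $\sigma^+=(1-c)^3\sigma+\cO_5$, and we take $\Lambda=\operatorname{diag}((1-c)^3I,(1-\alpha)I)$.

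Let $\tilde u_j$ be the projection of the block to $\mathbf 1^\perp$ along $(I+cJ)^{-1}\mathbf 1=(1,1-c,(1-c)^2)^T$. Its increment satisfies \eqref{eq:sweep} up to a multiple of $\mathbf 1$, which we remove by projecting orthogonally to $\mathbf 1^\perp$. In the orthonormal basis used in \eqref{eq:block}, the compression of $J$ to this plane is multiplication by $-\frac12+\frac{i}{\sqrt{12}}$. Thus
\[
\Big(1-\frac c2+\frac{ic}{\sqrt{12}}\Big)(\tilde u^+-\tilde u)=-\alpha\nabla h(u)+\cO_{11/2}.
\]
The reciprocal of the factor on the left is $(1-i\kappa)/\chi$. Finally, $\tilde u-u$ is linear in $\sigma$. Replacing $u$ by $\tilde u$ therefore preserves each class $\cO_r$, and changes $\nabla h(u)$ and $a(u)$ only within the stated errors. Renaming $\tilde u$ as $u$ gives \eqref{eq:normal}. \qed

\subsection{Proof of Proposition~\ref{prop:shadow}}

Write $x=(s,p,\zeta)$ and $\tau=s^+-s$. For small $\lambda$ and large $s_*$, the increment $\tau$ is at most $1$ and is within a factor $2$ of $\frac\alpha\chi e^{-qs}$. Also $|\zeta^+|<1$. So $\cD$ is forward invariant and $s_k\to\infty$.

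Measure tangent vectors by $\max(|ds|,|dp|,|d\zeta|)$, and differentiate \eqref{eq:scaled}. The $\zeta$ row of $DG$ has norm at most $\|\Lambda\|+O(e^{-s/2})<1$. In the $s$ row, differentiating $e^{-qs}$ only decreases the diagonal entry. All other corrections to the identity in the $s$ and $p$ rows are at most $(C_q\lambda+O(e^{-s/2}))\tau$, where $C_q$ depends only on $q$. For small $\lambda$ and large $s_*$ we get $\|DG\|\le1+\tau/8$. With $T_k=s_k-s_0$, this gives
\begin{equation}\label{eq:DG}
\|DG^k\|\le e^{T_k/8}.
\end{equation}

Extend $Y$ to the ambient Euclidean space, bounded in $C^2$. For small $\lambda$ we may assume $\|DY\|\le1/16$. The variational equations then give, for $T\geq0$,
\begin{equation}\label{eq:DPhi}
\|D\Phi^{-T}\|\le e^{T/16},\qquad\|D^2\Phi^{-T}\|\le Ce^{T/8}.
\end{equation}
Let $e(x)=\Phi^{-\tau}(p^+)-p$ be the error of one step. By \eqref{eq:scaled}, $p^+-p-\tau Y(p)$ is $O(e^{-(q+1/2)s})$ in $C^1$. By Taylor's formula, $e(x)$ differs from this by $O(e^{-2qs})$ in $C^1$. So $e(x)$ is also $O(e^{-(q+1/2)s})$ in $C^1$.

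Define $\pi_k(x_0)=\Phi^{-T_k}(p_k)\in\cN$. Then
\[
\pi_{k+1}-\pi_k=H\big(T_k,p_k,e(x_k)\big),\qquad\text{where } H(T,p,e)=\Phi^{-T}(p+e)-\Phi^{-T}(p).
\]
By \eqref{eq:DPhi}, the quantities $H$, $\partial_TH$ and $\partial_pH$ are $O(e^{T/8}|e|)$, and $\partial_eH$ is $O(e^{T/8})$. The chain rule and \eqref{eq:DG} bound both $\pi_{k+1}-\pi_k$ and its derivative at $x_0$ by
\[
Ce^{T_k/4}e^{-(q+1/2)s_k}\le C'e^{-s_0/2}\,e^{-T_k/4}\,(T_{k+1}-T_k).
\]
Summing over $k$ gives a Riemann sum for a convergent integral, with locally uniformly small tails. So $\pi_k$ converges locally in $C^1$ to a map $\pi:\cD\to\cN$, and
\begin{equation}\label{eq:pi}
\pi(s,p,\zeta)-p=O(e^{-s/2})\quad\text{in }C^1 .
\end{equation}
By construction $\pi(x_k)=\Phi^{T_k}(\pi(x_0))$, so \eqref{eq:pi} at $x_k$ is the claimed estimate. For large $s_*$, \eqref{eq:pi} also shows that $\pi(s,\cdot,\zeta)$ is a proper local diffeomorphism. Its image is open and closed, hence is all of $\cN$. \qed

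\subsection{Further consequences of the construction}\label{sec:further}

Dropping the variables $y,v,w$ leaves a convex problem with the same flow of directions.

\begin{theorem}[Universality]\label{thm:universal}
Let $X$ be a polynomial tangent field on a sphere $\Sigma$, and let $\mathcal U$ be a $C^j$ neighborhood of $X$, with $1\le j<\infty$. There is a strictly convex quartic polynomial on some $\R^d$, minimized at the origin, with the following property. For every $\alpha\in(0,1/L)$ there are a field in $\mathcal U$ with flow $\varphi^t$, a constant $\omega>0$, an embedding $\iota_\alpha$ of $\Sigma$ in the unit sphere of $\R^d$, and a $C^1$ submersion $\xi$ from an open set of initial points onto $\Sigma$, such that on this set coordinate descent satisfies
\[
\frac{x_k}{|x_k|}-\iota_\alpha\Big(\varphi^{\,\omega\log(1/|x_k|)}\big(\xi(x_0)\big)\Big)\longrightarrow0 .
\]
\end{theorem}

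\begin{proof}
Take $q=2$ and $f=\frac\beta2|\sigma|^2+h(u)$ on $\R^{3n}$, where $h(u)=\frac14|u|^4+\delta P(u)$. For small $\delta$ we have $\nabla^2h\succeq\frac12|u|^2I$, so $f$ is strictly convex. Also $L\ge3$, as the radial second derivative at $\sigma=0$, $|u|=1$ shows. Give $z=\sigma$ the weight $5/2$. Then \eqref{eq:sweep} holds with error $\cO_{9/2}$, and the block computation gives \eqref{eq:normal} without $y$. We obtain \eqref{eq:scaled} with $p=\theta$ and $Y=V$.

Choose $\delta$ and then $\beta$ so small that Proposition~\ref{prop:shadow} and Theorem~\ref{thm:fenichel} apply, and that the field $X_\kappa$ of \eqref{eq:Xk} lies in $\mathcal U$. Let $\varphi^t$ be its flow, and let $\omega=\omega_0\kappa$. On $\pi^{-1}(U')$ define
\[
\xi=\varphi^{-\omega s_0}\circ\iota_\kappa^{-1}\circ\Pi_\kappa\circ\pi .
\]
This is a submersion onto $\Sigma$, even for fixed $(s_0,\zeta_0)$, and $\theta_k-\iota_\kappa(\varphi^{\omega s_k}\xi)\to0$. Identify $\C^n$ isometrically with $\{\sigma=0\}\subset\R^{3n}$. Then $x_k=e^{-s_k}\theta_k+O(e^{-5s_k/2})$, so we may replace $\theta_k$ by $x_k/|x_k|$ and $s_k$ by $\log(1/|x_k|)$.
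\end{proof}

Hyperbolic limit cycles and hyperbolic strange attractors survive small perturbations. In particular, the analogue of Thom's gradient conjecture for coordinate descent fails on a convex quartic, from an open set of initial points, at every step size below $1/L$.

For gradient descent, the rotation can be built into the objective, at the cost of analyticity. Recall the {\L}ojasiewicz inequality at a critical point $x^*$, which \cite{lee16} uses to obtain rates: $|\nabla f|\ge c\,|f-f(x^*)|^{\vartheta}$ near $x^*$, for some $c>0$ and $\vartheta<1$.

\begin{theorem}\label{thm:gd}
Let $2\le j<\infty$. Both parts of Theorem~\ref{thm:main} hold for gradient descent, with the quartic replaced by a $C^j$ double well that satisfies the {\L}ojasiewicz inequality at each critical point. (Its minimizers may be degenerate.)
\end{theorem}

\begin{proof}
Take $q=2m\ge\max(4,j+1)$ and a small constant $\kappa>0$, which now does not depend on $\alpha$. Write $u\in\C^n\setminus\{0\}$ as $u=e^{-(1+i\kappa)s}\theta$ with $\theta\in S$. Extend \eqref{eq:ha} by $h(u)=e^{-(q+2)s}h(\theta)$ and $a(u)=e^{-qs}a(\theta)$, with $h(0)=a(0)=0$. Put
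\[
f(u,y)=h(u)+\tfrac12a(u)y^2-\tfrac14y^4+\tfrac16y^6 .
\]
By scaling, the $l$th derivatives of $h$ and $a$ are $O(|u|^{q+2-l})$ and $O(|u|^{q-l})$. So $f$ is $C^{q-1}$. For small $\delta$ and $\kappa$ it is coercive, and its radial derivative in $u$ is at least $c(|u|^{q+1}+|u|^{q-1}y^2)$. Its critical points are therefore $u=0$, $y\in\{0,\pm1\}$, and it is a double well.

Near $(0,\pm1)$ we have $|\nabla f|\ge c(|u|^{q-1}+|y\mp1|)$ and $f-\min f\le C(|u|^q+|y\mp1|^2)$. This gives the {\L}ojasiewicz inequality with $\vartheta=1-1/q$. Near the origin, $|\nabla f|\ge c|u|^{q+1}$. If $y^2\le4(m+1)|u|^q$, then $|f|\le C|u|^{q+2}$. Otherwise $|\partial_yf|\ge|y|^3/2$ and $|f|\le C(|u|^{q+2}+y^4)$. This gives the inequality with $\vartheta=1-1/(q+2)$.

With $y=e^{-ms}\eta$, a gradient step reads
\begin{align*}
e^{(1+i\kappa)s}u^+&=\theta-\alpha e^{-qs}\big(\nabla h(\theta)+\tfrac12e^{-(q-2)s}\eta^2\nabla a(\theta)\big),\\
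y^+&=y\big(1-\alpha(a(u)-y^2+y^4)\big).
\end{align*}
The new direction $\theta^+$ is $e^{i\kappa(s^+-s)}$ times the direction of the first right-hand side. Hence \eqref{eq:scaled} and \eqref{eq:model} hold with no variable $\zeta$, and with
\[
\chi=1,\quad\rho=1+(q+2)\delta P-\kappa\delta\ip{\nabla_SP}{i\theta},\quad V=i\kappa\theta-\delta\nabla_SP/\rho,\quad\gamma=m-a/\rho .
\]
These depend smoothly on $\kappa$, have the same parity as before, and satisfy \eqref{eq:props}. In addition, with $r$ as in Step 3,
\[
u^+=u-\alpha\nabla h(u)+O(r^{2q-1}),\qquad y^+=y\big(1-\alpha(a(u)-y^2)+O(r^{2q})\big),
\]
and $\ip{\nabla h(u)}{u}=\rho(\theta)|u|^{q+2}$. Since $q\ge4$, these imply the bounds that Step 3 takes from \eqref{eq:normal}. There is no variable $z$, so $\mathcal H$ is a full neighborhood of the origin and we may take $\cE=\{0\}$. After choosing $\eta_*$, $\delta$ and $\kappa$ in this order, Steps 1--4 apply for every $\alpha\in(0,1/L)$.
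\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the strict saddle assumption is dropped, the geometric picture of \cite{lee16} can fail even for an isolated saddle and arbitrarily short steps. A saddle that attracts no open set can still be reached with positive probability, and a saddle that is avoided can have a stable set of nearly full dimension. The chaos on a slow manifold that \cite{lee16} anticipated does occur for quartics. It appears in the direction of approach, while the iterates themselves converge.

Our examples have limitations. The dimension is large and we have not estimated it, so it would be interesting to know the least dimension in which Theorem~\ref{thm:main} holds. The gradient descent examples have finite smoothness, and we make no claim about gradient descent on analytic functions, where \cite{kmp00,nonosc1,nonosc2} suggest tamer behavior. The polynomial examples rely on a fixed cyclic order, and we do not know what happens when the order is random.

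Finally, degenerate saddles disappear under a generic perturbation, but they are forced by the structure of many factorized models. We leave open whether block methods on such models, for instance alternating least squares for tensors, rotate in the same way near their degenerate critical points.

\begin{small}
\begin{thebibliography}{99}

\bibitem{ahw25} E.~M. Achour, U.~L. Hryniewicz and M.~Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268, 2025.

\bibitem{ayyk} J.~C. Alexander, J.~A. Yorke, Z.~You and I.~Kan. Riddled basins. \emph{International Journal of Bifurcation and Chaos} 2, 1992.

\bibitem{bp22} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Mathematical Programming} 195, 2022.

\bibitem{dhl} A.~Daniilidis, M.~Haddou and O.~Ley. A convex function satisfying the {\L}ojasiewicz inequality but failing the gradient conjecture both at zero and infinity. arXiv:2102.05342, 2021.

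\bibitem{du17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.

\bibitem{fenichel} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{Journal of Differential Equations} 31, 1979.

\bibitem{fh19} T.~Fisher and B.~Hasselblatt. \emph{Hyperbolic Flows}. European Mathematical Society, 2019.

\bibitem{jones} C.~K. R.~T. Jones. Geometric singular perturbation theory. In \emph{Dynamical Systems}, Lecture Notes in Mathematics 1609, Springer, 1995.

\bibitem{kmp00} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Annals of Mathematics} 152, 2000.

\bibitem{lee19} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming} 176, 2019.

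\bibitem{lee16} J.~D. Lee, M.~Simchowitz, M.~I. Jordan and B.~Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

\bibitem{lm25} S.~Liang and G.~Mont\'ufar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

\bibitem{lg25} A.~Ly and P.~Gong. Fractal basin geometry and the limits to predictability and reproducibility in deep learning. arXiv:2510.05606, 2025.

\bibitem{mb25} A.-A. Mu\c{s}at and N.~Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

\bibitem{mb26} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

\bibitem{nelson} E.~Nelson. \emph{Topics in Dynamics I: Flows}. Princeton University Press, 1969.

\bibitem{nonosc1} Non-oscillation of real analytic gradient trajectories. Preprint, arXiv:2612.21513, 2026.

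\bibitem{nonosc2} Non-oscillation of gradient trajectories for definable potentials. Preprint, arXiv:2612.33902, 2026.

\bibitem{pt93} J.~Palis and F.~Takens. \emph{Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations}. Cambridge University Press, 1993.

\bibitem{pp17} I.~Panageas and G.~Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{ITCS}, 2017.

\bibitem{polacik} P.~Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{Journal of Differential Equations} 119, 1995.

\bibitem{powell} M.~J.~D. Powell. On search directions for minimization algorithms. \emph{Mathematical Programming} 4, 1973.

\bibitem{tao} T.~Tao. On the universality of potential well dynamics. \emph{Dynamics of Partial Differential Equations} 14, 2017.

\end{thebibliography}
\end{small}

\end{document}
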